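# Identification and Consistent Class Number Selection for Subject-Specific Index Regression with an Unknown Increasing Response Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The study concerns the regression $Y=m(\beta^\top Z)+U$, where the response function $m$ is unknown and strictly increasing, all index coefficients vary across subjects according to an unspecified distribution, and each subject is observed once. We ask whether heterogeneity inside $m$ can be distinguished from noise outside it. The covariates have full support, and covariates, coefficients and error are independent. One slope is positive, and its reciprocal and the ratio of the intercept to it have all moments. For normal errors of unknown variance and continuous $m$, we prove that the model is identified if and only if $m$ is neither affine nor, up to affine changes of variables, the inverse hyperbolic sine. For an unspecified error distribution with an exponential moment, and smooth $m$ with regular tails, the model is identified unless $m$ is affine or $m'(s)\sim c|s|^{-\delta}$ at both ends of the line for a rational $\delta\in(0,1]$. In the identified cases, a minimum distance procedure over nested compact sets that eventually contain the truth consistently estimates all three unknowns and the number of latent classes, which may be infinite.

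## 1 Introduction

Subjects with the same covariates may respond differently because their covariate effects differ or because their responses are noisy. Subgroup analysis, market segmentation and demand analysis all depend on telling these two sources apart. With one observation per subject, the distinction is usually imposed through a parametric regression function or a finite number of classes.

Teng, Fan, Chiang and Lim (2026) dispense with the parametric regression function. They study $Y_i=m(\beta_i^\top Z_i)+U_i$, where $m$ is unknown and $\beta_i$ takes $k$ values. Their identifiability conditions concern the mean given the latent class, and they name the joint identification of the response function and the distributional form as an open challenge. This challenge bears directly on the meaning of $k$. The same data might be explained by another response function, less noise, and a continuum of coefficient vectors.

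We study this question without restricting the number of classes. We assume an increasing response function, covariates of full support, mutually independent covariates, coefficients and error, and one positive slope satisfying a moment condition. For normal errors the answer is complete. Among continuous response functions, identification fails exactly for affine functions and inverse hyperbolic sines (Theorem 1). In the second case, a model with no heterogeneity is indistinguishable from one with a continuum of classes. For an unspecified error distribution with an exponential moment, identification holds for every smooth nonaffine response function with regular tails, apart from an explicit family whose two tails flatten at the same rate (Theorem 2). These results yield consistent estimation and class number selection over nested compact parameter sets (Theorem 3).

Coefficient distributions have been identified in linear regression (Beran and Hall, 1992; Hoderlein, Klemelä and Mammen, 2010) and in choice models with a known response function (Ichimura and Thompson, 1998; Fox et al., 2012; Gautier and Kitamura, 2013). Horowitz (1996) treats an unknown increasing function with fixed slopes and no outer error. Lewbel and Pendakur (2017) place random multipliers on the arguments of an unknown function, with no random intercept inside it. Fixed slopes with a random intercept give the Berkson model, which Schennach (2013) identifies using an instrument. Schennach and Hu (2013) classify the exceptions to identification under classical measurement error. Kitamura and Laage (2018) and Aragam and Yang (2023) treat finite mixtures of nonparametric regressions. To our knowledge, no earlier result identifies the response function when the intercept and slopes have an unspecified joint distribution and an outer error is present.

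Random slopes change the nature of the problem. The unknown coefficient distribution has as many arguments as the observed conditional distribution, so a count of dimensions leaves nothing with which to determine the response function or the error. The information comes from the fact that moments of a random affine function are polynomials. These are the range conditions of the Radon transform (Helgason, 1999), used statistically by Beran and Hall (1992). We apply them after exchanging the roles of response and covariate, and then analyze the resulting polynomial identities. The counterexample in Theorem 1 rests on the identity of Bougerol (1983), in the form given by Alili, Dufresne and Yor (1997). The converse, that no other nonaffine counterexample exists under normal errors, is the main new step.

Section 2 sets out the model, and Section 3 states the identification theorems. Section 4 treats estimation and class number selection, and Section 5 lists what remains open. Assumptions, lemmas and proofs are collected in the Appendix.

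## 2 Semiparametric Subject-Specific Index Regression

Let $Y$ be a response, $X$ a $p\times1$ covariate vector, and $Z=(1,X^\top)^\top$. We consider
$$Y=m(\beta^\top Z)+U,\qquad \beta=(\beta_0,\beta_1,\dots,\beta_p)^\top\sim G,\qquad U\sim F. \tag{2.1}$$
The parameter is $\vartheta=(m,G,F)$. The number of classes $k\in\{1,2,\dots,\infty\}$ is the number of support points of $G$. Finite $k$ gives the model of Teng et al. (2026) with constant class probabilities.

Throughout, $X$, $\beta$ and $U$ are independent and $X$ has support $\mathbb R^p$ (assumption A1). The function $m$ is continuous and strictly increasing (A2). The slope $\beta_1$ is positive, and
$$A=1/\beta_1,\qquad B=-\beta_0/\beta_1$$
have moments of all orders (A3). This covers finitely many classes with positive first slopes, as well as a lognormal slope with a normal intercept. The remaining coefficients, and the dependence among all coefficients, are unrestricted. An increasing affine change of the index can be absorbed into $m$, and we remove this freedom by requiring $\mathrm EA=1$ and $\mathrm EB=0$.

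Two parameters are *equivalent* if they give the same distribution of $(X,Y)$. The conditional characteristic function
$$\psi_\vartheta(t,x)=\mathrm E\,e^{\mathrm itU}\int e^{\mathrm itm(b^\top z)}\,dG(b),\qquad z=(1,x^\top)^\top,$$
is continuous, so equivalent parameters have the same conditional distribution at every $x$. A parameter is *identified* in a set $\Theta$ if it is equivalent to no other member of $\Theta$.

Our analysis starts from a simple identity. If $m$ maps onto $\mathbb R$, then
$$P\{Y\le y\mid X=(x,0,\dots,0)^\top\}=P\{A\,m^{-1}(y-U)+B\ge x\}. \tag{2.2}$$
On the right, the random coefficients act outside the unknown function, where they map polynomials to polynomials.

## 3 Identification

### 3.1 Normal Errors

Let $\Theta_{\mathrm N}$ be the set of parameters satisfying A2 and A3 with $F=N(0,\sigma^2)$ for an unknown $\sigma>0$. No smoothness or growth condition is placed on $m$.

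**Theorem 1.** *Under assumption A1, a parameter $(m,G,F)\in\Theta_{\mathrm N}$ is identified in $\Theta_{\mathrm N}$ if and only if $m$ is neither affine nor of the form*
$$m(s)=a_0+a_1\operatorname{arsinh}(a_2s+a_3),\qquad a_1,a_2>0. \tag{3.1}$$
*If $m$ is affine or of the form (3.1), then for every $\tau\in(0,\sigma^2)$ there is an equivalent parameter with error variance $\sigma^2-\tau$ and a nonatomic coefficient distribution.*

*Proof.* See Appendix C.

Whether identification holds thus depends only on $m$. The affine exception is evident, since the error can be moved into the intercept. In the exception (3.1), the error is instead absorbed by a dependent pair consisting of a random multiplier and a random intercept. This exception has practical relevance, because the inverse hyperbolic sine is a common substitute for the logarithm (Burbidge, Magee and Robb, 1988).

### 3.2 Unspecified Error Distribution

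Let $\Theta_{\mathrm U}$ be the set of parameters satisfying A3 and the following two conditions. The error has mean zero and an exponential moment (C1). The function $m$ is twice continuously differentiable with $m'>0$, is convex or concave on each tail, and $(1/m')'$ has a possibly infinite limit on each tail (C2).

**Theorem 2.** *Under assumption A1, let $(m,G,F)\in\Theta_{\mathrm U}$. Suppose that $m$ is not affine, and that there are no rational $\delta\in(0,1]$ and $c\in(0,\infty)$ for which*
$$|s|^{\delta}m'(s)\longrightarrow c\quad\text{both as }s\to\infty\text{ and as }s\to-\infty. \tag{3.2}$$
*Then $(m,G,F)$ is identified in $\Theta_{\mathrm U}$.*

*Proof.* See Appendix D.

The theorem covers the logistic, probit, exponential and softplus functions. It also covers nonaffine polynomials and natural cubic splines with positive derivative. The competing parameters range over all of $\Theta_{\mathrm U}$, including those that are affine or satisfy (3.2).

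**Remark 1.** Theorem 1 shows that neither the affine exclusion nor the exclusion of $\delta=1$ can be dropped. We do not settle identification for the other functions satisfying (3.2). The proof does show that the error variance is identified when $\delta<1$, and that all odd cumulants of the error are identified when $\delta=1$.

**Remark 2.** Both proofs recover $(m,F)$ from the line $x_2=\dots=x_p=0$ alone. If attention is restricted to real-analytic $m$ and boundedly supported $G$, then $\psi_\vartheta(t,\cdot)$ is real-analytic. The identification statements then hold whenever the support of $X$ has nonempty interior.

## 4 Estimation and Class Number Selection

Let $\Theta$ be $\Theta_{\mathrm N}$ or $\Theta_{\mathrm U}$, with locally uniform convergence for $m$ and weak convergence for $G$ and $F$. Fix compact subsets $\Theta_1\subset\Theta_2\subset\cdots$ of $\Theta$.

For example, $\Theta_R$ may require $|m(0)|\le R$ and
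$$\mathrm E\exp\{R^{-1}\log^2(1+\|\beta\|+1/\beta_1)\}\le R.$$
In $\Theta_{\mathrm N}$, one may add that $1/R\le\sigma\le R$ and that $m$ is locally Lipschitz with $|\log m'(s)|\le R(1+s^2)$ almost everywhere. In $\Theta_{\mathrm U}$, one may add that $\mathrm Ee^{|U|/R}\le R$, that $1/R\le m'\le R$, and that $m''$ is $R$-Lipschitz and vanishes outside $[-R,R]$.

Given independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, we use a criterion of the type introduced by Bierens (1982):
$$D_n^2(\vartheta)=\int\Big|\frac1n\sum_{i=1}^ne^{\mathrm i\xi^\top X_i}\{e^{\mathrm itY_i}-\psi_\vartheta(t,X_i)\}\Big|^2d\Lambda(t,\xi),$$
where $\Lambda$ is the standard normal distribution on $\mathbb R^{p+1}$. Call $\vartheta$ acceptable if $D_n(\vartheta)\le n^{-1/2}\log n$, and let $\widehat R$ be the least $R$ for which $\Theta_R$ contains an acceptable parameter. Following the order selection principle of Henna (1985), let $\widehat\vartheta$ be an acceptable member of $\Theta_{\widehat R}$ with the fewest classes, and let $\widehat k$ be that number. If no parameter is acceptable, the estimators are defined arbitrarily.

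**Theorem 3.** *Under assumption A1, suppose that the true parameter $\vartheta^{\mathrm o}$ belongs to $\bigcup_R\Theta_R$ and is identified in $\Theta$, for instance by Theorem 1 or Theorem 2. Let $k^{\mathrm o}\le\infty$ be its number of classes. Then, almost surely,*
$$\widehat\vartheta\longrightarrow\vartheta^{\mathrm o}\quad\text{and}\quad\widehat k\longrightarrow k^{\mathrm o}\qquad\text{as }n\to\infty.$$

*Proof.* See Appendix E.

No recovery of individual labels is needed, so the class-specific response distributions may overlap.

## 5 Concluding Remarks and Future Challenges

Under our assumptions, nonlinearity of the response function separates coefficient heterogeneity from noise, even when the coefficient distribution is unspecified. With normal errors, the inverse hyperbolic sine is the only nonaffine exception.

For unspecified errors, the classification within the family (3.2) remains open. Unlike Teng et al. (2026), we require an increasing response function and class probabilities that do not depend on the covariates. It would also be useful to allow slopes of both signs, and to know how many moments of $(A,B)$ are needed. Theorem 3 gives neither a rate nor an efficient algorithm.

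# Appendix

## A Assumptions

- **A1.** $X$, $\beta$ and $U$ are mutually independent, and the support of $X$ is $\mathbb R^p$.
- **A2.** $m:\mathbb R\to\mathbb R$ is continuous and strictly increasing.
- **A3.** $\beta_1>0$ almost surely. The variables $A=1/\beta_1$ and $B=-\beta_0/\beta_1$ have finite moments of all orders, with $\mathrm EA=1$ and $\mathrm EB=0$.
- **B1.** $U\sim N(0,\sigma^2)$ for some $\sigma>0$.
- **C1.** $\mathrm EU=0$ and $\mathrm Ee^{c|U|}<\infty$ for some $c>0$.
- **C2.** $m\in C^2(\mathbb R)$ and $m'>0$. Near each of $\pm\infty$, $m$ is convex or concave, and $(1/m')'$ has a limit in $[-\infty,\infty]$.

The set $\Theta_{\mathrm N}$ is defined by A2, A3 and B1, and $\Theta_{\mathrm U}$ by A3, C1 and C2. Under B1 or C1, the characteristic function of $U$ is analytic near the real line. Its real zeros are therefore isolated, and the moments of $U$ determine $F$.

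## B Technical Lemmas

Starred symbols refer to a second parameter. We write $u=m^{-1}$, $V=-U$ and $Y_x=m(\beta_0+\beta_1x)+U$ for $x\in\mathbb R$. The variable $N$ is standard normal with density $\varphi$, and $C$ denotes a constant that may change from line to line.

**Lemma S1.** *Let $\vartheta$ and $\vartheta^*$ be equivalent and satisfy A2 and A3, with $m$ and $m^*$ onto $\mathbb R$. Then, for every $y$,*
$$A\,u(y+V)+B\overset d=A^*u^*(y+V^*)+B^*. \tag{B.1}$$
*If $u(y+V)$ has all moments for every $y$, so does $u^*(y+V^*)$. In that case there is a linear map $Q$ on polynomials such that*
$$\mathrm E\,h\{u^*(y+V^*)\}=\mathrm E\,(Qh)\{u(y+V)\}\quad\text{for all polynomials }h\text{ and all }y. \tag{B.2}$$
*The map $Q$ fixes $1$ and $s$, and sends $s^j$ to a polynomial of degree $j$ with positive leading coefficient.*

*Proof.* The events $\{Y_x\le y\}$ and $\{A\,u(y+V)+B\ge x\}$ coincide, which gives (B.1). If the left side of (B.1) has all moments, conditioning on $(A^*,B^*)$ shows that $u^*(y+V^*)$ does too.

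Put $(Th)(s)=\mathrm E\,h(As+B)$. Then $T$ fixes $1$ and $s$, and $Ts^j$ has degree $j$ and leading coefficient $\mathrm EA^j>0$. Hence $T$ and $T^*$ are bijections on polynomials. Applying (B.1) to the polynomial $(T^*)^{-1}h$ gives (B.2) with $Q=T(T^*)^{-1}$. ∎

**Lemma S2.** *Equivalent parameters that satisfy A2, A3 and C1 and have $F=F^*$ are equal.*

*Proof.* Cancelling the characteristic function of $F$ gives $m(\beta^\top z)\overset d=m^*(\beta^{*\top}z)$ for all $z=(1,x^\top)^\top$. Letting $x_1\to\pm\infty$ shows that $m$ and $m^*$ have the same range. For $y$ in this range, the argument for (B.1) gives $Au(y)+B\overset d=A^*u^*(y)+B^*$. Taking expectations yields $u=u^*$.

Thus $\beta^\top z\overset d=\beta^{*\top}z$ for all such $z$. By scaling and continuity this holds on $\mathbb R^{p+1}$, so $G=G^*$. ∎

**Lemma S3.** *Let $f$ and $g$ be increasing homeomorphisms of $\mathbb R$. Suppose that $g(y+N)$ has all moments and*
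$$\mathrm E\,g(y+N)^j=Q_j\{f(y)\},\qquad y\in\mathbb R,\ j\ge1,$$
*where $Q_1(s)=s$ and $Q_j$ is a polynomial of degree $j$ with leading coefficient $\lambda_j>0$. Then either $f$ and $g$ are both affine, or both have the form $c_0+c_1\sinh(\kappa y+c_2)$ with $c_1,\kappa>0$.*

*Proof.* The functions $M_j(z)=\int g(v)^j\varphi(v-z)\,dv$ are entire. We extend $f$ by setting $f=M_1$, so that $M_j=Q_j\circ f$ on $\mathbb C$. For even $j$ and real $y,\eta$,
$$|M_j(y+\mathrm i\eta)|\le e^{\eta^2/2}M_j(y). \tag{B.3}$$
The map $g\mapsto M_1$ is injective up to null sets, since $M_1(\mathrm i\eta)$ determines the Fourier transform of $g\varphi$. It preserves affine functions and multiplies $e^{\pm\kappa v}$ by $e^{\kappa^2/2}$. It therefore suffices to determine $f$.

Let $q(s)=Q_2(s)-s^2$, so that $\operatorname{var}g(y+N)=q\{f(y)\}>0$. We have $f'(y)=\operatorname{cov}\{N,g(y+N)\}$, and $g(y)$ is a median of $g(y+N)$. Hence
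$$0\le f'\le\sqrt{q(f)},\qquad|g-f|\le\sqrt{q(f)}\qquad\text{on }\mathbb R. \tag{B.4}$$
Since $q$ is positive on $\mathbb R$ and has degree at most two, either $q$ is constant or $\lambda_2>1$.

*Step 1: constant $q$.* By (B.4), $|g(v)|\le C(1+|v|)$. If $f(z_1)=f(z_2)$, then $M_j(z_1)=M_j(z_2)$ for all $j$. Summing the exponential series gives
$$\int e^{\mathrm itg(v)}\{\varphi(v-z_1)-\varphi(v-z_2)\}\,dv=0\qquad\text{for all real }t.$$
As $g$ is a homeomorphism, $\varphi(\cdot-z_1)=\varphi(\cdot-z_2)$, so $z_1=z_2$. An injective entire function is affine. From now on let $\lambda_2>1$, and put $\theta=(\log\lambda_2)^{1/2}$.

*Step 2: growth of $g$.* By (B.4) and Grönwall's inequality,
$$|g(y+v)|\le C\{1+|f(y)|\}e^{C|v|}.$$
Let $y_n\to\infty$. By Helly's theorem, along a subsequence $g(y_n+\cdot)/f(y_n)$ converges pointwise to a nondecreasing function $g_1\ge0$. Put $f_1(y)=\mathrm Eg_1(y+N)$. Dominated convergence gives $f_1(y)=\lim f(y_n+y)/f(y_n)$ and
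$$\mathrm E\,g_1(y+N)^j=\lambda_jf_1(y)^j. \tag{B.5}$$
In particular $f_1(0)=1$, and hence $f_1>0$ everywhere.

The logarithm of the left side of (B.5), plus $y^2/2$, is the logarithm of a Laplace transform and so is convex. Dividing by $j$ and letting $j\to\infty$ shows that $\log f_1$ is convex. The argument for (B.4) gives $0\le f_1'\le Cf_1$ and $g_1\le Cf_1$. Thus $(\log f_1)'$ has finite nonnegative limits at $\pm\infty$.

Let $\theta'$ be either limit. Repeat the extraction with $g_1(y_n'+\cdot)/f_1(y_n')$, where $y_n'$ tends to the corresponding end of the line. The limit $g_2$ satisfies $\mathrm Eg_2(y+N)=e^{\theta'y}$ and $\mathrm Eg_2(N)^2=\lambda_2$. Injectivity gives $g_2(v)=e^{\theta'v-\theta'^2/2}$ almost everywhere. Hence $e^{\theta'^2}=\lambda_2$, that is, $\theta'=\theta$.

Both limits of the monotone function $(\log f_1)'$ equal $\theta$. Therefore $f_1(y)=e^{\theta y}$ and, by injectivity and monotonicity, $g_1(v)=e^{\theta v-\theta^2/2}$. Since $y_n$ was arbitrary,
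$$f(y+1)/f(y)\to e^\theta\quad\text{and}\quad g(y)/f(y)\to e^{-\theta^2/2}\qquad\text{as }y\to\infty.$$
The pair $-f(-\cdot)$, $-g(-\cdot)$ satisfies the hypotheses with the same $\lambda_j$. It follows that $f$ is not a polynomial and that
$$\log|g(v)|\sim\theta|v|\qquad\text{as }|v|\to\infty. \tag{B.6}$$

*Step 3: high moments.* Let $j$ be even, and put
$$L_j^\pm(y)=\int_{\pm v>0}e^{yv}g(v)^j\varphi(v)\,dv,$$
so that $M_j(y)=e^{-y^2/2}\{L_j^+(y)+L_j^-(y)\}$. Substituting $v=jr$ shows that $j^{-1}(\log L_j^+)'(y)$ is the mean of the density on $(0,\infty)$ proportional to $e^{j^2\ell_j(r)}$, where
$$\ell_j(r)=j^{-1}\log|g(jr)|-r^2/2+yr/j.$$
By (B.6), $\ell_j(r)\to\theta r-r^2/2$ uniformly on compact subsets of $(0,\infty)$. Also, for each $\epsilon>0$ and all large $j$, $\ell_j(r)\le(\theta+\epsilon)r-r^2/2+\epsilon$ for every $r>0$. Both statements are uniform for bounded $y$.

The mean therefore tends to the maximizer $\theta$. Treating $L_j^-$ in the same way gives
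$$j^{-1}\log\{L_j^\pm(y)/L_j^\pm(0)\}\longrightarrow\pm\theta y\qquad\text{locally uniformly in }y.$$

Pass to a subsequence along which $j^{-1}\log\{L_j^\pm(0)/M_j(0)\}\to\alpha_\pm\in[-\infty,0]$. The larger of $\alpha_+$ and $\alpha_-$ is zero. Define
$$w_j(z)=j^{-1}\log\{|M_j(z)|/M_j(0)\},\qquad w_0(y)=\max(\alpha_++\theta y,\ \alpha_--\theta y).$$
The $w_j$ are subharmonic, and $w_j\to w_0$ locally uniformly on $\mathbb R$. By (B.3), $w_j(z)\le w_0(\operatorname{Re}z)+o(1)$ locally uniformly on $\mathbb C$.

We use Theorem 4.1.9 of Hörmander (1990). It states that a sequence of subharmonic functions that is locally uniformly bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $w$. Along this subsequence, $\limsup w_j\le w$ at every point.

Here $w(z)\le w_0(\operatorname{Re}z)$ almost everywhere, and hence everywhere by the sub-mean inequality. Moreover, $w\ge w_0$ on $\mathbb R$. On each open half-plane where $w_0(\operatorname{Re}z)$ is affine, the subharmonic function $w-w_0(\operatorname{Re}\cdot)$ thus attains its maximum, zero, at an interior point. It vanishes identically there, so
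$$w_j\longrightarrow w_0(\operatorname{Re}\cdot)\quad\text{in }L^1_{\rm loc}(\mathbb C). \tag{B.7}$$

*Step 4: the fibers of $f$.* Suppose $f(z_1)=f(z_2)$ and $f'(z_1)f'(z_2)\ne0$. There is a conformal map $\zeta$ on a disc about $z_1$ with $\zeta(z_1)=z_2$ and $f\circ\zeta=f$. Since $M_j=Q_j\circ f$, we have $w_j\circ\zeta=w_j$. By (B.7),
$$w_0\{\operatorname{Re}\zeta(z)\}=w_0(\operatorname{Re}z).$$
The function $w_0$ has at most two linear pieces, with slopes $\pm\theta$. On some smaller disc, $\operatorname{Re}\zeta(z)\mp\operatorname{Re}z$ is therefore constant for one choice of sign. The identity theorem gives $\zeta(z)=\pm z+c$ and $f(\pm z+c)=f(z)$ on $\mathbb C$.

Two symmetries of $f$ of the form $z\mapsto-z+c$ differ by a period. Hence the preimage of any noncritical value consists of at most two cosets of the period group of $f$. There are only countably many critical values. As $f$ is not a polynomial, Picard's great theorem forces the period group to be nontrivial.

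If $c$ is a period, so are $\bar c$ and $2\operatorname{Re}c$, because $f$ is real on $\mathbb R$. Strict monotonicity then gives $\operatorname{Re}c=0$. The period group is thus $(2\pi\mathrm i/\kappa)\mathbb Z$ for some $\kappa>0$, and $f(z)=\Phi(e^{\kappa z})$ with $\Phi$ holomorphic on $\mathbb C\setminus\{0\}$.

The function $\Phi$ takes all but countably many values at most twice. By Picard's theorem again, it is rational of degree at most two. It has poles at both $0$ and $\infty$, since $f(\pm\infty)=\pm\infty$. Therefore $f(z)=c_0+b_1e^{\kappa z}-b_2e^{-\kappa z}$ with $c_0$ real and $b_1,b_2>0$, which is the stated form. ∎

The next lemma is needed only for response functions that are asymptotically linear with the same slope at both ends. Eliminating two unknown characteristic functions by cross-multiplication is a familiar device; see Gassiat, Le Corff and Lehéricy (2022).

**Lemma S4.** *Let $u,u^*\in C^2(\mathbb R)$ have positive derivatives that are monotone near $\pm\infty$ and tend to $1$ there. Let $V$ and $V^*$ satisfy C1, with characteristic functions $\chi$ and $\chi^*$. Suppose that*
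$$\chi^*(t)\,\mathrm Ee^{\mathrm itu(y+V)}=\chi(t)\,\mathrm Ee^{\mathrm itu^*(y+V^*)}\qquad\text{for all real }t,y. \tag{B.8}$$
*If $u$ is not affine, then $\chi=\chi^*$.*

*Proof.* For $\omega\ne t$ put
$$H(t,\omega)=\lim_{\epsilon\downarrow0}\int e^{\mathrm i\{tu(y)-\omega y\}-\epsilon|y|}\,dy.$$
The function $u''$ is integrable, and $tu'-\omega$ is bounded away from zero near $\pm\infty$. One integration by parts on the tails shows that the limit exists locally uniformly. Thus $H$ is continuous, and $H(t,\cdot)$ is the Fourier transform of $e^{\mathrm itu}$ away from $\omega=t$. Transforming (B.8) in $y$ gives
$$\chi^*(t)\chi(\omega)H(t,\omega)=\chi(t)\chi^*(\omega)H^*(t,\omega). \tag{B.9}$$
The zeros of $\chi$ and $\chi^*$ are isolated. Cross-multiplication and continuity therefore yield, wherever all terms are defined,
$$H(t,\omega)H(t',\omega')H^*(t,\omega')H^*(t',\omega)=H^*(t,\omega)H^*(t',\omega')H(t,\omega')H(t',\omega). \tag{B.10}$$

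*Step 1: the high-frequency limit.* Let $\mathcal R$ be the set of positive $\rho\ne1$ that are critical values of neither $u'$ nor $u^{*\prime}$. By Sard's theorem, $\mathcal R$ has full measure in $(0,\infty)$. For $\rho\in\mathcal R$ the set $\{u'=\rho\}$ is finite. Define
$$J_\rho(t,\omega)=\sum_{y:\,u'(y)=\rho}|u''(y)|^{-1/2}e^{\mathrm i(\pi/4)\operatorname{sgn}u''(y)}e^{\mathrm i\{tu(y)-\omega y\}}.$$
This trigonometric polynomial is nonzero exactly when $u'$ takes the value $\rho$.

Fix $a>0$, $t$ and $\omega$. By the method of stationary phase, as $\lambda\to\infty$,
$$(\lambda a/2\pi)^{1/2}H(\lambda a+t,\lambda a\rho+\omega)$$
equals, up to $o(1)$, the sum defining $J_\rho(t,\omega)$ with each term multiplied by $e^{\mathrm i\lambda a\{u(y)-\rho y\}}$.

Two derivatives suffice for this. Within $L\lambda^{-1/2}$ of a stationary point, rescale and apply Taylor's theorem. At distances between $L\lambda^{-1/2}$ and a small constant, $u'$ is monotone, and integration by parts bounds the integral by $O(L^{-1}\lambda^{-1/2})$. The remainder is $O(\lambda^{-1})$. Let $\lambda\to\infty$ and then $L\to\infty$.

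By simultaneous Diophantine approximation, any finite collection of the extra factors tends to one along some sequence $\lambda\to\infty$. Let $\rho_1,\dots,\rho_4\in\mathcal R$ satisfy $\rho_1\rho_2=\rho_3\rho_4$. In (B.10), shift $t,t',\omega,\omega'$ by $\lambda$, $\lambda\rho_1/\rho_4$, $\lambda\rho_1$, $\lambda\rho_3$, respectively, and pass to the limit. For all real arguments,
$$\begin{aligned}&J_{\rho_1}(t,\omega)J_{\rho_2}(t',\omega')J^*_{\rho_3}(t,\omega')J^*_{\rho_4}(t',\omega)\\&\qquad=J^*_{\rho_1}(t,\omega)J^*_{\rho_2}(t',\omega')J_{\rho_3}(t,\omega')J_{\rho_4}(t',\omega).\end{aligned} \tag{B.11}$$

*Step 2: the ranges of the derivatives agree.* Let $I$ and $I^*$ be the interiors of the ranges of $u'$ and $u^{*\prime}$. The interval $I$ is nonempty, so $H\not\equiv0$ by Step 1. By (B.9), $H^*\not\equiv0$, so $u^*$ is not affine and $I^*$ is nonempty.

Both intervals have $1$ in their closures. If they were disjoint, they would lie on opposite sides of $1$. Differentiating (B.8) gives $\mathrm Eu'(y+V)=\mathrm Eu^{*\prime}(y+V^*)$, which would then force $u'\equiv1$. So the intervals overlap.

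If they differ, an endpoint of one lies in the other, say an endpoint of $I^*$ in $I$. Near that endpoint choose $\rho_1\in I\setminus\overline{I^*}$ and $\rho_3=\rho_4\in I\cap I^*$. They can be chosen so that $\rho_2=\rho_3^2/\rho_1\in I\cap I^*$ and all four numbers lie in $\mathcal R$. The left side of (B.11) is then a nonzero trigonometric polynomial, while the right side vanishes. Hence $I=I^*$.

*Step 3: conclusion.* Let $\rho\in I\cap\mathcal R$, and take all four indices in (B.11) equal to $\rho$. Fixing $(t',\omega')$ outside the zero set of $J_\rho J^*_\rho$ gives
$$J_\rho(t,\omega)P_1(t)P_2(\omega)=J^*_\rho(t,\omega)P_3(t)P_4(\omega)$$
with nonzero trigonometric polynomials $P_1,\dots,P_4$.

In $J_\rho$ and $J^*_\rho$, each frequency in $\omega$ has a single exponential in $t$ as its coefficient. Comparing the highest frequencies in $\omega$ shows that $P_3/P_1$ is a multiple of a single exponential. Because $u$ and $u^*$ are injective, the same argument applies to $P_4/P_2$. Thus
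$$J_\rho=\gamma_\rho e^{\mathrm i(c_\rho t-d_\rho\omega)}J^*_\rho,\qquad\gamma_\rho\ne0.$$
Using (B.11) with $\rho_1=\rho_3$ and $\rho_2=\rho_4$ shows that $d_\rho=d$ does not depend on $\rho$.

Consequently, $u'$ and $u^{*\prime}(\cdot-d)$ have the same level sets at every level in $\mathcal R$. On a maximal open interval where they differ, both avoid the dense set $\mathcal R$, so both are constant. Such an interval can have no finite endpoint, and it cannot be $\mathbb R$. Hence $u^*=u(\cdot+d)+c$ for a constant $c$, and $H^*=e^{\mathrm i(ct+d\omega)}H$.

Insert this in (B.9), and fix a point $(t,\omega)$ with $H(t,\omega)\chi(\omega)\ne0$. For nearby $t$ we obtain $\chi^*(t)=Ce^{\mathrm ict}\chi(t)$. By analyticity this holds for all $t$. The values and first derivatives at zero give $C=1$ and $c=0$. ∎

## C Proof of Theorem 1

*Identification.* Let $\vartheta,\vartheta^*\in\Theta_{\mathrm N}$ be equivalent and distinct. By Lemma S2 their error variances differ. We show that both response functions are affine or of the form (3.1), so we may assume $\tau=\sigma^{*2}-\sigma^2>0$. Cancelling the common normal factor shows that $(m,G)$ with no error is equivalent to $(m^*,G^*)$ with error $\sqrt\tau N$. In particular,
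$$m(\beta_0+\beta_1x)\overset d=m^*(\beta_0^*+\beta_1^*x)+\sqrt\tau N.$$
The right side has support $\mathbb R$, so $m$ is onto. The left side then tends to $\pm\infty$ as $x\to\pm\infty$, so $m^*$ is onto as well.

Lemma S1 gives $\mathrm E\,h\{u^*(y+\sqrt\tau N)\}=(Qh)\{u(y)\}$ for every polynomial $h$. Lemma S3 therefore applies to $f=u(\sqrt\tau\,\cdot)$ and $g=u^*(\sqrt\tau\,\cdot)$. Inverting its conclusion proves the claim.

*Failure of identification.* Fix $\tau\in(0,\sigma^2)$. If $m$ is affine with slope $a_1$, add an independent copy of $\sqrt\tau N/a_1$ to $\beta_0$ and reduce the error variance by $\tau$.

For (3.1), we recall the argument of Alili et al. (1997). Let $W$ and $W'$ be independent Brownian motions, independent of $(X,\beta,U)$, and put
$$\Xi_t=e^{W_t}\int_0^te^{-W_r}\,dW'_r,\qquad S_t=e^{W_t}s+\Xi_t.$$
Then $dS=S\,dW+dW'+\frac12S\,dt$. By Itô's formula,
$$d\operatorname{arsinh}S=(1+S^2)^{-1/2}(S\,dW+dW').$$
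By Lévy's characterization, $\operatorname{arsinh}S_t$ is a Brownian motion started at $\operatorname{arsinh}s$.

Take $t=\tau/a_1^2$ and $\Xi'=(a_3e^{W_t}+\Xi_t-a_3)/a_2$. For every $s$,
$$m(s)+\sqrt\tau N\overset d=m(e^{W_t}s+\Xi').$$
Hence the coefficient vector $\beta^*=e^{W_t}\beta+(\Xi',0,\dots,0)^\top$, with error variance $\sigma^2-\tau$, gives an equivalent model. The variables $A^*=e^{-W_t}A$ and $B^*=B-e^{-W_t}\Xi'A$ have all moments. An increasing affine change of the index restores the normalization in A3. In both constructions the new coefficient distribution is nonatomic. ∎

## D Proof of Theorem 2

Let $\vartheta^*\in\Theta_{\mathrm U}$ be equivalent to $\vartheta$. By Lemma S2, it suffices to prove $F=F^*$.

By C2 and l'Hôpital's rule, there are $\theta_\pm\in[0,\infty]$ such that, as $s\to\pm\infty$,
$$(1/m')'(s)\to\pm\theta_\pm,\qquad\frac1{|s|m'(s)}\to\theta_\pm,\qquad\frac{m(s)}{\log|s|}\to\pm\frac1{\theta_\pm}.$$
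Thus $Y_x/\log|x|\to\pm1/\theta_\pm$ almost surely as $x\to\pm\infty$. It follows that $\theta^*_\pm=\theta_\pm$.

*Case 1: one of $\theta_\pm$ is infinite.* Suppose $\theta_+=\infty$; the other case is symmetric. Then $sm'(s)\to0$, so $Y_x-m(x)\to U$ as $x\to\infty$. Likewise $Y_x^*-m^*(x)\to U^*$. Tightness makes $m^*(x)-m(x)$ bounded. Passing to a subsequence shows that $U$ and $U^*$ differ in distribution by a translation. Both have mean zero, so $F=F^*$.

*Case 2: both are finite, and at least one is positive.* Now $m$ and $m^*$ are onto, and $u'/u\to\pm\theta_\pm$ at $\pm\infty$. Dividing the left side of (B.1) by $u(y)$ gives the limit $Ae^{\pm\theta_\pm V}$ as $y\to\pm\infty$. The right side behaves in the same way when divided by $u^*(y)$. These limits are positive and finite, so along a subsequence $u^*/u$ has a positive finite limit. Hence, for some constants $c_\pm$,
$$\log A\pm\theta_\pm V\overset d=\log A^*\pm\theta_\pm V^*+c_\pm.$$

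Let $\chi$ and $\chi^*$ be the characteristic functions of $V$ and $V^*$. Eliminating those of $\log A$ and $\log A^*$ gives, for small $t$,
$$(\chi^*/\chi)(\theta_+t)\,e^{\mathrm ic_+t}=(\chi^*/\chi)(-\theta_-t)\,e^{\mathrm ic_-t}.$$
Taking logarithms and comparing Taylor coefficients, the cumulants satisfy
$$\{\theta_+^r-(-\theta_-)^r\}\{\operatorname{cum}_r(V^*)-\operatorname{cum}_r(V)\}=0,\qquad r\ge2.$$
If $\theta_+\ne\theta_-$, all cumulants agree and $F=F^*$. If $\theta_+=\theta_->0$, then (3.2) holds with $\delta=1$, which is excluded. In that case the odd cumulants still agree, as stated in Remark 1.

*Case 3: $\theta_+=\theta_-=0$.* Again $m$ and $m^*$ are onto. All limits below are taken as $|y|\to\infty$. We have $u'/u\to0$ and $u''/u'=(1/m')'\circ u\to0$. Consequently, for every $\epsilon>0$,
$$u'(y+v)/u'(y)\to1,\qquad u'(y+v)/u'(y)\le C_\epsilon e^{\epsilon|v|}\quad\text{for all }y,v. \tag{D.1}$$
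The same holds for $u^*$. By C1, the variables $S_y=u(y+V)$ and $S_y^*=u^*(y+V^*)$ have all moments, so (B.2) applies. Put
$$\xi_y=\frac{S_y-u(y)}{u'(y)},\qquad\xi_y^*=\frac{S_y^*-u(y)}{u'(y)}.$$
By (D.1), $\xi_y\to V$ in $L^r$ for every finite $r$.

Differentiating $\mathrm ES_y=\mathrm ES_y^*$ and using (D.1) gives $u^{*\prime}/u'\to1$. Hence $\xi_y^*-\{u^*(y)-u(y)\}/u'(y)\to V^*$ in every $L^r$. Since $\mathrm E\xi_y^*=\mathrm E\xi_y\to0$, the deterministic term tends to zero. Thus $\xi_y^*\to V^*$ in every $L^r$.

Let $q_r(s)$ be the value at $s$ of $Q$ applied to the polynomial $(\cdot-s)^r$. Then $q_r$ is a polynomial of degree at most $r$, with $q_0=1$ and $q_1=0$. Taylor's formula gives $Qh=\sum_rq_rh^{(r)}/r!$. Applying (B.2) to $h(s)=[\{s-u(y)\}/u'(y)]^j$ yields
$$\mathrm E\,\xi_y^{*j}=\sum_{r=0}^j\binom jr\mathrm E\Big[\xi_y^{j-r}\,\frac{q_r(S_y)}{u'(y)^r}\Big]. \tag{D.2}$$
Because $S_y/u(y)=1+\xi_yu'(y)/u(y)$, the ratio $q_r(S_y)/q_r\{u(y)\}$ tends to one in every finite-order mean whenever $q_r\not\equiv0$.

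Define $K_r$ by $\mathrm Ee^{zV^*}/\mathrm Ee^{zV}=\sum_rK_rz^r/r!$, so that $\mathrm EV^{*j}=\sum_r\binom jrK_r\mathrm EV^{j-r}$. Induction on $j$ in (D.2) gives $q_j\{u(y)\}/u'(y)^j\to K_j$. Equivalently,
$$q_j(s)\,m'(s)^j\longrightarrow K_j\qquad\text{as }|s|\to\infty,\quad j\ge0. \tag{D.3}$$

Suppose $F\ne F^*$. Then $K_r\ne0$ for some $r\ge2$. Let $d$ be the degree of $q_r$. By (D.3), $|s|^{d/r}m'(s)$ has the same positive finite limit at both ends. We have $d<r$ because $|s|m'(s)\to\infty$, and $d$ is even because $m'>0$. In particular, $K_2\ne0$ would force $d=0$, which proves the statement about the variance in Remark 1.

Since (3.2) is excluded, $d=0$. Thus $u'$ and $u^{*\prime}$ tend to a constant $c>0$ at both ends. By (D.3), every $q_j$ is then the constant $K_jc^j$, and (B.2) becomes
$$\mathrm ES_y^{*j}=\sum_{r=0}^j\binom jrK_rc^r\,\mathrm ES_y^{j-r}.$$
Both $u$ and $u^*$ are now Lipschitz, so $S_y$ and $S_y^*$ have exponential moments. Summing the series gives, for $z$ near zero,
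$$\mathrm Ee^{zcV}\,\mathrm Ee^{zS_y^*}=\mathrm Ee^{zcV^*}\,\mathrm Ee^{zS_y}.$$
By analytic continuation this holds along the imaginary axis, which is (B.8) for $u/c$ and $u^*/c$. Their derivatives are monotone near $\pm\infty$ by C2, and $u$ is not affine. Lemma S4 gives $F=F^*$, a contradiction. ∎

## E Proof of Theorem 3

The criterion $D_n(\vartheta)$ is the $L^2(\Lambda)$ norm of an average of independent, identically distributed random functions. These functions are bounded by $2$ and continuous in $\vartheta$. Let $D(\vartheta)$ be the norm of their expectation. The uniform law of large numbers gives $\sup_{\Theta_R}|D_n-D|\to0$ almost surely for every $R$.

The function $D$ is continuous. By uniqueness of Fourier transforms, it vanishes only at parameters equivalent to $\vartheta^{\mathrm o}$, and hence only at $\vartheta^{\mathrm o}$.

At $\vartheta^{\mathrm o}$ the summands are centered, so $\mathrm ED_n(\vartheta^{\mathrm o})\le2n^{-1/2}$. Changing one observation changes $D_n$ by at most $4/n$. The bounded differences inequality gives, for $n\ge8$,
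$$P\{D_n(\vartheta^{\mathrm o})>n^{-1/2}\log n\}\le\exp\{-(\log n-2)^2/8\}.$$
This bound is summable, so almost surely $\vartheta^{\mathrm o}$ is acceptable for all large $n$.

Let $R^{\mathrm o}$ be the least $R$ with $\vartheta^{\mathrm o}\in\Theta_R$. For $R<R^{\mathrm o}$, compactness keeps $D$ bounded away from zero on $\Theta_R$. Hence eventually $\widehat R=R^{\mathrm o}$ and $\widehat k\le k^{\mathrm o}$. Moreover $D(\widehat\vartheta)\to0$, so compactness of $\Theta_{R^{\mathrm o}}$ gives $\widehat\vartheta\to\vartheta^{\mathrm o}$. Finally, the number of support points is lower semicontinuous under weak convergence, so $\liminf\widehat k\ge k^{\mathrm o}$. ∎
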